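# What the Horizon Costs: Oracle Complexity of Temporal Logic Trajectory Optimization with Affine Predicate Values

Claude

*Autonomous unpublished manuscript*

**Abstract.** Smooth robustness measures for Signal Temporal Logic (STL) differ in how their gradients weight the time samples. We ask when any choice of weights can make the number of solver iterations independent of the horizon. In our model the predicate values are affine, 1-Lipschitz functions of a decision vector in a unit ball of arbitrary dimension, and some trajectory has robustness at least a small $\varepsilon>0$. The solver may randomize and compute without limit, but it sees the system only through rollouts and adjoint passes. We prove that a family of specifications can be solved in boundedly many iterations if and only if its irredundant clauses have bounded length. Every specification that reads $n\ge2$ predicate values can be solved in $O(\varepsilon^{-2}\log n)$ iterations. This is optimal for an eventually operator over $T\ge\varepsilon^{-4}$ samples. It is also optimal for "always $\mu_1$ or $\mu_2$" at every horizon from $\varepsilon^{-20}$ to doubly exponential in $\varepsilon^{-2}$, and the best horizon-independent count for this specification is $\exp\Theta(\varepsilon^{-2})$. For "always $\mu$", no solver improves the horizon-independent count of subgradient steps on the exact robustness by more than two iterations.

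## I. Introduction

A gradient-based solver for an STL specification alternates between two calls to a simulator. A rollout returns the predicate values along a trajectory. An adjoint pass takes one weight per predicate value and returns the weighted sum of their gradients. A smooth robustness measure is a rule for choosing these weights.

Damera, Matheu, Baras and Belta [1] showed how that rule interacts with the horizon. In their example, a manipulator briefly enters a forbidden zone and then waits beside it. As the wait grows, the log-sum-exp (LSE) moves its weight from the violating samples to the waiting ones. Their sparsemax robustness keeps, at each operator, a horizon-independent weight on violating samples that a gap separates from the rest. In their experiments it also repairs the trajectory in a number of updates that does not grow with the horizon.

Their theorem concerns the weights at one operator, while the cost to a user is the number of simulator calls for the whole specification. We study this number over all rules for choosing the weights, including adaptive and randomized ones.

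We take the predicate values to be affine in the decision vector, normalize the effort budget and the sensitivities to one, and assume that a small margin $\varepsilon$ is attainable. Let $Q(\phi,\varepsilon)$ be the least worst-case number of iterations needed to find a trajectory that satisfies $\phi$ (Definition 1). The dimension is unrestricted, and computation between simulator calls is free. Our contributions are as follows, with $c,C>0$ absolute constants.

**1) The price of the horizon.** Every specification with $n$ predicate values has $Q=O(\varepsilon^{-2}\log 2n)$ (Theorem 1). We prove matching lower bounds for $\mathbf F_{[1,T]}\mu$ when $T\ge\varepsilon^{-4}$, and for $\mathbf G_{[1,T]}(\mu_1\vee\mu_2)$ when $\varepsilon^{-20}\le T\le\exp(2^{c/\varepsilon^2})$ (Theorems 2 and 3). On the second specification, deterministic solvers need $\Theta(T)$ iterations up to $T=2^{c/\varepsilon^2}$ (Proposition 1).

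**2) The price of horizon independence.** For $\mathbf G_{[1,T]}\mu$, the supremum of $Q$ over $T$ lies between $\varepsilon^{-2}-3$ and $\varepsilon^{-2}$, and the upper bound uses no smoothing (Theorem 4). With a disjunction of $k\ge2$ predicates in place of $\mu$, the supremum is $k^{\Theta(1/\varepsilon^2)}$ (Theorem 3).

**3) A classification.** A family of specifications has bounded $Q$ exactly when its irredundant clauses have bounded length. For every fixed formula $\psi$, the horizon-independent cost of $\mathbf G_{[1,T]}\psi$ is either $\Theta(\varepsilon^{-2})$ or $\exp\Theta(\varepsilon^{-2})$, and a test on the clauses of $\psi$ decides which (Corollaries 1 and 2).

## II. Related Work

STL robustness [2] has been smoothed with the LSE [3], softmax-weighted means [4], generalized means [5] and sparsemax [1], and differentiated through computation graphs [6]. These works study soundness, approximation error and gradient weights. To our knowledge, the number of simulator calls that a general specification requires has not been determined before.

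With affine predicate values, satisfying $\mathbf G_{[1,T]}\mu$ is linear feasibility with a margin. The perceptron solves it in $\varepsilon^{-2}$ iterations [7], and accelerated gradient steps on the LSE solve it in $O(\varepsilon^{-1}\sqrt{\log T})$ [8]. Karmarkar, O'Carroll and Sidford [9] reach $\varepsilon^{-2/3}$ up to factors polylogarithmic in $1/\varepsilon$ and the problem size. Lower bounds of that order, up to logarithms, are due to Kornowski and Shamir [10] for deterministic solvers and to Wu and Fang [11] for randomized ones.

Two results are closest to Theorem 4. The first is an $\Omega(\varepsilon^{-2})$ bound in [10] for deterministic solvers whose adjoint passes read one sample each. The second shows that every convex smoothing of the maximum in the infinity norm loses a logarithm [12]. Theorem 4 covers arbitrary weights and randomized solvers. None of [7]–[12] treats disjunctions.

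Our upper bounds adapt known ideas. One combines the perceptron argument with the enumeration used for core-sets [13], and the other uses random projections of linear programs [14]. The lower bounds are the main work. They use Gaussian conditioning under matrix-vector queries [15], the second-moment method for sparse signals [16], and chains of hidden orthogonal directions [17]. What we add is a lemma showing that adjoint passes are of little help in detecting a rare row, and the constructions that apply it to temporal operators.

## III. Problem Formulation

### A. Specifications and clauses

We use discrete-time STL in negation normal form, with the semantics of [1]. A negated predicate counts as a separate predicate. A *leaf* is a pair of a predicate and a sample that the specification reads, and $z\in\mathbb R^n$ collects the leaf values. Since minimum and maximum distribute over each other, the robustness has two normal forms,

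$$\rho(z)=\min_{S\in\mathcal C}\max_{\ell\in S}z_\ell=\max_{W\in\mathcal W}\min_{\ell\in W}z_\ell .$$

We take both to be irredundant, so that no set of a family contains another. The sets $S$ are the *clauses* and the sets $W$ the *implicants*. The *width* is the size of the largest clause. For example, $\mathbf F_{[1,T]}\mu$ has width $T$, and

$$\phi_{k,T}=\mathbf G_{[1,T]}(\mu_1\vee\dots\vee\mu_k)$$

has width $k$.

### B. Solvers

The decision vector $U$ lies in the Euclidean unit ball of $\mathbb R^d$, and

$$z=AU+b,\qquad \|a_\ell\|\le1\ \text{ for every row } a_\ell \text{ of } A .$$

Affine time-varying dynamics with affine predicates and an effort budget take this form after scaling. Conversely, every such pair $(A,b)$ arises from single integrators, one per predicate, whose initial states and inputs are affine in $U$. An instance is *$\varepsilon$-feasible* if some $U^\star$ in the ball has $\rho(AU^\star+b)\ge\varepsilon$.

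A solver knows $\phi$, $d$, $b$ and $\varepsilon$, but not $A$. One *iteration* is an adjoint pass $p\mapsto A^\top p$ followed by a rollout $U\mapsto AU$. The vectors $p\in\mathbb R^n$ and $U\in\mathbb R^d$ are arbitrary measurable functions of the earlier answers and of random bits. Whatever the answers, the solver returns a point $\widehat U$ of the ball after its last iteration.

The gradient of a smooth robustness $\widetilde\rho$ is $A^\top\nabla\widetilde\rho(AU+b)$, so it costs one rollout and one adjoint pass. The same holds for a Hessian-vector product at a point already evaluated. The model therefore includes these methods for every choice of $\widetilde\rho$.

**Definition 1.** $Q(\phi,\varepsilon)$ is the least $N$ for which some solver with $N$ iterations achieves $\rho(A\widehat U+b)\ge0$ with probability at least $2/3$ on every $\varepsilon$-feasible instance. $Q_{\rm det}$ is the same quantity for deterministic solvers.

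**Problem 1.** Determine for which specifications $Q$ stays bounded as the horizon grows, how large the bound is, and how $Q$ grows otherwise.

### C. Conventions

The letters $c,C,\varepsilon_0$ denote positive absolute constants, and $0<\varepsilon\le\varepsilon_0$ throughout. Logarithms are natural. For a standard Gaussian $g\in\mathbb R^d$ we use

$$\Pr(\|g\|>2\sqrt d)\le e^{-d/2},\qquad \Pr\bigl(\bigl|\|g\|-\sqrt d\bigr|>t\bigr)\le2e^{-ct^2}. \tag{1}$$

For the tests $\rho\ge0$ and $\rho\ge\varepsilon$, fixing a leaf at the constant $2$ deletes the clauses that contain it, and fixing it at $-1$ deletes it from its clauses. We call this *restriction*. A lower bound for a restriction of $\phi$ holds for $\phi$. In particular, $\phi_{k,T}$ can express any conjunction of at most $T$ clauses of at most $k$ affine leaves each.

## IV. Bounds on the Number of Iterations

### A. Two solvers without smoothing

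**Theorem 1 (Upper bounds).** *Let $\phi$ have $n$ leaves and width $k$, and let $L=\lceil\varepsilon^{-2}\rceil-1$. Then*

*(a) $Q_{\rm det}(\phi,\varepsilon)\le k+k^2+\dots+k^L$, and*

*(b) $Q(\phi,\varepsilon)\le C\varepsilon^{-2}\log 2n$.*

*Proof.* (a) Grow a tree of points from the root $U=0$. At a violating point $U$, choose a clause whose leaves are all negative. For each leaf $\ell$ of the clause, one iteration reads $a_\ell$ and evaluates the child $U'$, the projection of $U+\varepsilon a_\ell$ onto the ball.

Some leaf of the clause is at least $\varepsilon$ at $U^\star$. For that leaf $a_\ell^\top(U^\star-U)>\varepsilon$, and hence

$$\|U-U^\star\|>\varepsilon,\qquad \|U'-U^\star\|^2<\|U-U^\star\|^2-\varepsilon^2 .$$

Follow these children from the root. A violating point at depth $i$ has $\varepsilon^2<1-i\varepsilon^2$, so $i<L$. The tree of depth $L$ therefore contains a satisfying point.

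(b) Let $\Omega\in\mathbb R^{d\times q}$ have independent $\mathcal N(0,1/q)$ entries, and obtain $A\Omega$ by $q$ rollouts. The matrix deviation inequality [18] states that, for a bounded set $Y\subset\mathbb R^d$,

$$\mathbb E\sup_{y\in Y}\bigl|\|\Omega^\top y\|-\|y\|\bigr|\le Cq^{-1/2}\,\mathbb E\sup_{y\in Y}|g^\top y| .$$

When $Y$ is the convex hull of the rows of $A$, the last expectation is at most $\sqrt{2\log2n}$. For a suitable $q=O(\varepsilon^{-2}\log2n)$, Markov's inequality then bounds the supremum on the left by $\varepsilon/4$ with probability at least $2/3$.

By the minimax theorem, the best margin of an implicant $W$ is

$$\max_{\|U\|\le1}\min_{\ell\in W}z_\ell=\min_p\bigl(\|A^\top p\|+b^\top p\bigr),$$

where $p$ ranges over the probability vectors on $W$. Replacing $A$ by $A\Omega$ thus estimates all these margins within $\varepsilon/4$. The implicant with the largest estimate has true margin at least $\varepsilon/2$. Part (a) with $k=1$ satisfies it in at most $4\varepsilon^{-2}$ further iterations. ∎

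In both solvers, each adjoint pass puts its whole weight on one leaf. For $k=1$ and the choice of the most negative leaf, (a) is the projected subgradient method on the exact robustness.

### B. A hidden row

The next lemma bounds the ability of a solver to notice a change in one unknown row.

**Lemma 1 (Hidden row).** *Let $\Xi\in\mathbb R^{m\times d}$ have independent $\mathcal N(0,s^2)$ entries. A deterministic procedure adaptively requests at most $N\ge1$ products $\Xi x$ and at most $N$ products $\Xi^\top p$. Let $\mathbb P_0$ be the law of its answers. Let $\mathbb P_1$ be their law when $\Xi$ is replaced by $\Xi+e_J\delta^\top$, where $J$ is uniform on $\{1,\dots,m\}$ and $\Xi,J,\delta$ are independent. Assume one of the following.*

*(i) The vector $\delta$ is fixed, and in every run its projection onto the span of the submitted vectors $x$ has norm at most $Bs$. Put $\chi=e^{B^2}$.*

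*(ii) The vector $\delta$ has law $\mathcal N(0,\eta s^2I)$ with $0<\eta<1$. Put $\chi=(1-\eta^2)^{-N/2}$.*

*Then, for $R\ge\max\{1,\mathbb E\|\delta\|^2/s^2\}$, the total variation distance satisfies*

$$\mathrm{TV}(\mathbb P_0,\mathbb P_1)\le2\,(\chi NR/m)^{1/4}. \tag{2}$$

*Proof.* Scale so that $s=1$. By Gram–Schmidt we may assume that the vectors $x$ are orthonormal, and likewise the vectors $p$. Before a query, let $\Pi$ and $P$ be the orthogonal projectors onto the spans of the earlier $x$ and the earlier $p$. The only new part of an answer is its image under $I-P$ for a query $x$, and under $I-\Pi$ for a query $p$.

Given $J$, $\delta$ and the past, $(I-P)\Xi(I-\Pi)$ is standard Gaussian on its subspace. This follows by induction, since each answer reveals one orthogonal component of that Gaussian. We can therefore generate the new parts under $\mathbb P_1$ as the projections of

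$$y=g+(\delta^\top x)e_J\qquad\text{and}\qquad y'=g'+p_J\,\delta ,$$

with fresh standard Gaussians $g,g'$ at each query. Deleting both added terms gives $\mathbb P_0$. Let $\mathbb P_*$ be the experiment in which only $p_J\delta$ is deleted. It suffices to compare the laws of the records of all $y$ and $y'$.

*Step 1: from $\mathbb P_0$ to $\mathbb P_*$.* Let $\Lambda_j$ be the density of $\mathbb P_*(\cdot\mid J=j)$ with respect to $\mathbb P_0$. In case (i),

$$\Lambda_j=\prod_i\exp(\theta_iy_{i,j}-\theta_i^2/2),$$

where $\theta_i=\delta^\top x_i$ is determined by the past and $\sum_i\theta_i^2\le B^2$.

In case (ii), the past under $\mathbb P_*$ depends on $\delta$ only through its components along the earlier $x$. Hence $\delta^\top x_i$ is a fresh $\mathcal N(0,\eta)$ variable, and $\Lambda_j=\prod_if(y_{i,j})$. Here $f$ is the density of $\mathcal N(0,1+\eta)$ relative to $\mathcal N(0,1)$, whose second moment is $(1-\eta^2)^{-1/2}$.

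In both cases, conditioning one query at a time gives $\mathbb E_0\Lambda_j^2\le\chi$ and $\mathbb E_0\Lambda_j\Lambda_{j'}=1$ for $j\ne j'$. So $m^{-1}\sum_j\Lambda_j$ has variance at most $\chi/m$, and

$$\mathrm{TV}(\mathbb P_0,\mathbb P_*)\le\tfrac12\sqrt{\chi/m}.$$

*Step 2: the weight on row $J$.* Let $h_j$ be the sum of $p_j^2$ over all queries $p$. Since $\sum_jh_j\le N$, at most $N/\lambda$ rows have $h_j>\lambda$, for any $\lambda>0$. By Cauchy–Schwarz,

$$\mathbb P_*(h_J>\lambda)=\mathbb E_0\,\frac1m\sum_j\Lambda_j\mathbf 1\{h_j>\lambda\}\le\sqrt{\frac{\chi N}{\lambda m}} .$$

*Step 3: from $\mathbb P_*$ to $\mathbb P_1$.* Include $J$ and $\delta$ in the record. Halt both experiments just before answering a query that takes $h_J$ above $\lambda$. By the chain rule, the Kullback–Leibler divergence between the halted experiments is at most $\lambda\,\mathbb E\|\delta\|^2/2$. By Pinsker's inequality their distance is at most $\frac12\sqrt{\lambda R}$. Removing the halt adds at most its probability under $\mathbb P_*$, so

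$$\mathrm{TV}(\mathbb P_*,\mathbb P_1)\le\sqrt{\chi N/(\lambda m)}+\tfrac12\sqrt{\lambda R}.$$

Put $\kappa=(\chi NR/m)^{1/4}$. We may assume $\kappa\le1$. The choice $\lambda=\kappa^2/R$ makes the last bound $\frac32\kappa$, and Step 1 contributes at most $\frac12\kappa$. ∎

The lemma extends to randomized procedures by conditioning on their random bits.

### C. Eventually operators and long clauses

**Theorem 2 (Width).** *If $\phi$ has width $k\ge\varepsilon^{-4}$, then $Q(\phi,\varepsilon)\ge c\,\varepsilon^{-2}\log k$. In particular, $Q(\mathbf F_{[1,T]}\mu,\varepsilon)=\Theta(\varepsilon^{-2}\log T)$ for $T\ge\varepsilon^{-4}$.*

*Proof.* Fix every leaf outside a largest clause at $2$. By irredundancy only that clause remains. Give its $k$ leaves the offset $-\frac12-\varepsilon$, and draw their rows as in Lemma 1(ii) with

$$d=\lceil C\varepsilon^{-2}\log k\rceil,\qquad s^2=1/(4d),\qquad \eta=16\varepsilon .$$

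By (1), the following holds with probability at least $0.99$ in either experiment. Every unchanged row has norm within $\varepsilon/2$ of $\frac12$. The changed row, if present, has norm within $\varepsilon/2$ of $\frac12\sqrt{1+\eta}\in[\frac12+3\varepsilon,\frac12+4\varepsilon]$. On this event, the instance has no satisfying point under $\mathbb P_0$ and is $\varepsilon$-feasible under $\mathbb P_1$.

Take a valid solver with $N$ iterations and test its output by one more rollout. The test passes with probability at least $0.66$ under $\mathbb P_1$ and at most $0.01$ under $\mathbb P_0$.

Suppose that $N+1\le\varepsilon^{-2}(\log k)/2560$. Then $\chi\le e^{\eta^2(N+1)}\le k^{1/10}$. With $R=\eta d$,

$$(N+1)R\le C\varepsilon^{-3}\log^2k\le Ck^{3/4}\log^2k .$$

Since $k\ge\varepsilon_0^{-4}$ is large, (2) is below $0.65$, a contradiction. The upper bound for $\mathbf F_{[1,T]}\mu$ is Theorem 1(b). ∎

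### D. A disjunction under an always operator

Many short clauses can simulate one long clause while using only part of the effort budget. Put $D=\lfloor1/(50\varepsilon^2)\rfloor$.

**Lemma 2 (Selector).** *Let $k\ge2$ and $M\le k^D$, and let $z_1,\dots,z_M$ be affine 1-Lipschitz functions of a vector $w$. There are at most $2M$ clauses in variables $U=(w,y)$, each of at most $k$ affine 1-Lipschitz leaves, with the following properties.*

*(a) Every $U$ that satisfies the clauses has $z_u(w)\ge0$ for some $u$.*

*(b) Every $w$ with $\|w\|\le\frac12$ and $\max_uz_u(w)\ge\varepsilon$ extends to a point of the unit ball that satisfies the clauses with margin $\varepsilon$.*

*Each $z_u$ occurs as one leaf, and the other leaves do not depend on the choice of $z_1,\dots,z_M$.*

*Proof.* Take a rooted tree of depth at most $D$ with $M$ terminal nodes, in which every other node has between $2$ and $k$ children. It has fewer than $2M$ nodes. Give each node $v$ a variable $y_v$, and use these clauses:

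- the single leaf $y_{\rm root}-2\varepsilon$;
- for a node $v$ with children $v_1,\dots,v_j$, the leaves $\varepsilon-y_v$, $\ \frac12(y_{v_1}+y_{v_2})-2\varepsilon$, and $y_{v_i}-2\varepsilon$ for $3\le i\le j$;
- for a terminal node $u$, the leaves $\varepsilon-y_u$ and $z_u(w)$.

If the clauses hold, then $y_{\rm root}\ge2\varepsilon$, and every nonterminal node with $y_v\ge2\varepsilon$ has a child with the same property. We reach a terminal node $u$ with $y_u\ge2\varepsilon$, whose clause gives (a).

For (b), choose $u$ with $z_u(w)\ge\varepsilon$. Set $y_v=6\varepsilon$ on the path to $u$ and $y_v=0$ elsewhere. Every clause then has a leaf of value at least $\varepsilon$, and $\|U\|^2\le\frac14+36\varepsilon^2(D+1)\le1$. ∎

**Theorem 3 (Disjunction).** *For $k\ge2$ and $T\ge\varepsilon^{-20}$,*

$$c\min\{\varepsilon^{-2}\log T,\ k^{D}\}\ \le\ Q(\phi_{k,T},\varepsilon)\ \le\ C\min\{\varepsilon^{-2}\log kT,\ k^{1/\varepsilon^2}\}.$$

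In the hard instance, the selector makes the solver choose one of $M$ directions. All but one are blocked by rare samples hidden in a long horizon. To learn which direction is open, the solver needs a number of iterations proportional to $M$.

*Proof.* The upper bound is Theorem 1. For the lower bound put $M=\lceil\varepsilon^{-2}\log T\rceil$. If $M>k^D$, restrict to the horizon $\lfloor\exp(\varepsilon^2k^D)\rfloor$. It is still at least $\varepsilon^{-20}$, and its value of $M$ lies in $[k^D/2,k^D]$. So we may assume $M\le k^D$. It suffices to rule out a valid solver with $N+1\le10^{-6}M$.

*The instances.* Let $w\in\mathbb R^M$, and take the clauses of Lemma 2 with $z_u=w_u-\frac14$. Put

$$r=\lceil\varepsilon^{-2}\rceil,\qquad m=\lfloor T/(2Mr)\rfloor,\qquad s^2=1/(16M).$$

For each $u$, add $r$ blocks of $m$ one-leaf clauses $2\varepsilon-\xi^\top w$, with independent $\xi\sim\mathcal N(0,s^2I_M)$. There are at most $T$ clauses in all. Mark one clause in each block, uniformly and independently.

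To *activate* a block of $u$ is to replace its marked $\xi$ by $\xi+16\varepsilon e_u$. In the instance $\mathcal I_0$ all blocks are active. In $\mathcal I_u$ all are active except those of $u$. The offsets are the same in every instance.

With probability at least $0.99$:

- every $\xi$ has norm at most $\frac12$;
- every entry of every $\xi$ is at most $2\varepsilon$ in absolute value;
- for each $u$, the mean of its $r$ marked vectors $\xi$ has norm at most $\varepsilon$.

Indeed, by (1) and the Gaussian tail bound, the probability of failure is at most $(T+M)e^{-M/2}+2TMe^{-32\varepsilon^2M}$.

On this event all rows have norm at most one, and $\mathcal I_u$ is $\varepsilon$-feasible with $w=e_u/2$. Suppose that a point of the ball has $w_{u'}\ge\frac14$ for some $u'\ne u$. The marked clauses of $u'$ then have mean value at most $2\varepsilon+\varepsilon-4\varepsilon<0$. So every point of the ball that satisfies $\mathcal I_u$ has $w_u\ge\frac14$.

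*An event that separates two instances.* Count the output as a last rollout. Let $\Pi$ project onto the span of the $w$-parts of all $N+1$ rollouts. Since $\sum_u\|\Pi e_u\|^2\le N+1$, there is a fixed $u$ for which the event

$$E=\{\|\Pi e_u\|^2>10(N+1)/M\}$$

has probability at most $0.1$ under $\mathcal I_0$. An output with $w_u\ge\frac14$ gives $\|\Pi e_u\|^2\ge\frac1{16}$. Hence $E$ has probability at least $0.66$ under $\mathcal I_u$.

*The two instances cannot be separated.* Halt the solver just before it submits a rollout that makes $E$ occur. Whether it halts is determined by its random bits and the answers it has received.

Pass from $\mathcal I_u$ to $\mathcal I_0$ by activating the $r$ blocks of $u$ one at a time. At each step, condition on all the other blocks. Lemma 1(i) then applies to the halted solver, with $\delta=16\varepsilon e_u$ and

$$B^2=40960\,\varepsilon^2(N+1)\le\tfrac1{10}\log T,\qquad R=4096\,\varepsilon^2M .$$

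The probabilities of $E$ under the two instances therefore differ by at most

$$2r\bigl(T^{1/10}MR/m\bigr)^{1/4}\le C\bigl(\varepsilon^{-14}T^{-9/10}\log^3T\bigr)^{1/4}\le C\bigl(T^{-1/5}\log^3T\bigr)^{1/4}.$$

Since $T\ge\varepsilon_0^{-20}$ is large, this is below $0.56$, a contradiction. ∎

A solver that follows the gradient of a smooth robustness from a fixed initial guess is deterministic. Such solvers can need exponentially more iterations than randomized ones.

**Proposition 1 (Deterministic solvers).** *If $\phi$ has width $k$, then $Q_{\rm det}(\phi,\varepsilon)\ge k$. For $k\ge2$,*

$$\min\{\lfloor T/2\rfloor,k^D\}\le Q_{\rm det}(\phi_{k,T},\varepsilon)\le kT .$$

*Proof.* The upper bound follows by reading every row. For the lower bounds, let $M$ be the claimed value and suppose $N<M$. Take $M$ leaves $z_u=a_u^\top w-\frac14$ with $w\in\mathbb R^{N+2}$. Use them as a largest clause in the first case, and in Lemma 2 in the second.

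Run the solver with all $a_u=0$. Choose a nonzero $\zeta\in\mathbb R^M$ orthogonal to the restrictions of its $N$ weight vectors to these leaves, scaled so that $\max_u\zeta_u=\|\zeta\|_\infty=1$. Choose a unit vector $v$ orthogonal to the $w$-parts of its rollouts and its output.

The rows $a_u=\zeta_uv$ produce the same answers, and hence the same output, at which every $z_u$ equals $-\frac14$. Yet $w=v/2$ shows that this instance is $\varepsilon$-feasible. ∎

### E. The always operator

Without disjunctions the problem is convex, and smoothing accelerates it when $\log T$ is small compared with $\varepsilon^{-2}$ [8]. No acceleration holds uniformly in $T$.

**Theorem 4 (Optimality of the exact robustness).** *For $T\ge\exp(C\varepsilon^{-20})$,*

$$\varepsilon^{-2}-3<Q(\mathbf G_{[1,T]}\mu,\varepsilon)<\varepsilon^{-2}.$$

*The upper bound holds for every $T$.*

*Proof.* The upper bound is Theorem 1(a). Suppose that a valid solver uses $N=\lfloor\varepsilon^{-2}\rfloor-3$ iterations, and set

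$$K=N+1,\qquad \tau=\frac{\varepsilon^3}{10},\qquad \sigma=\frac{\tau}{2K},\qquad B^2=\frac{80K^3(K+1)}{\sigma^2},$$

$$m=\lceil e^{2B^2}\rceil,\qquad d_0=\lceil10B^2\rceil,\qquad d=(K+1)d_0,\qquad \alpha^2=\frac{20K^3}{d_0},\qquad s=\frac{\sigma}{\sqrt d}.$$

Then $2\alpha=Bs$ and $\alpha\le\tau$. Also $\log(2m^K)\le3KB^2=O(\varepsilon^{-20})$, so by restriction we may take $T=m^K$.

*The instance.* Split $\mathbb R^d$ into $K+1$ coordinate blocks of size $d_0$. Draw $v_0,\dots,v_K$ independently and uniformly from their unit spheres. Index the samples by words $j\in\{1,\dots,m\}^K$, and draw a uniform word $J$. For every nonempty prefix $\pi$, draw an independent $\xi_\pi\sim\mathcal N(0,s^2I_d)$. For $0\le t\le K$, the instance $\mathcal H_t$ has the leaves

$$z_j=\frac{\tilde a_j^\top U-3\tau}{1+\tau},\qquad \tilde a_j=v_0+\sum_{i=1}^K\xi_{j_1\dots j_i}+\sum_{i=1}^t\mathbf 1\{j_1\dots j_i=J_1\dots J_i\}\,(v_i-v_{i-1}).$$

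By (1), all $\xi_\pi$ have norm at most $2\sigma$, except with probability at most $2m^Ke^{-d/2}<0.01$. On that event each $\tilde a_j$ of $\mathcal H_K$ lies within $\tau$ of some $v_i$, and $\tilde a_J$ lies within $\tau$ of $v_K$. So the rows have norm at most one.

Take $U^\star=(K+1)^{-1/2}\sum_iv_i$. Since $K+1\le\varepsilon^{-2}-1$, we have $(K+1)^{-1/2}\ge\varepsilon+5\tau$. Every leaf at $U^\star$ is therefore at least $(\varepsilon+\tau)/(1+\tau)\ge\varepsilon$, and $\mathcal H_K$ is $\varepsilon$-feasible. A satisfying output has $z_J\ge0$, which implies

$$v_K^\top\widehat U\ge2\tau>\alpha . \tag{3}$$

*One direction per iteration.* Let $U_1,\dots,U_N$ be the rollouts and $U_K=\widehat U$. Let $\Pi_t$ project onto the span of $U_1,\dots,U_t$, and define

$$E_t=\{\|\Pi_tv_i\|>\alpha\text{ for some }i\ge t\},\qquad 1\le t\le K .$$

By (3), $E_K$ has probability at least $0.66$ under $\mathcal H_K$. Let $F_t$ be the event that $t$ is the first index for which $E_t$ occurs. We bound the probability of each $F_t$.

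Under $\mathcal H_{t-1}$, the run is independent of $v_t,\dots,v_K$. So $\mathbb E\|\Pi_tv_i\|^2\le K/d_0$ for $i\ge t$. Markov's inequality and a union bound give

$$\Pr\nolimits_{\mathcal H_{t-1}}(F_t)\le\frac{K^2}{d_0\alpha^2}=\frac1{20K}.$$

Now condition on $v_0,\dots,v_K$. Halt the solver before it submits $U_t$, or before an earlier $U_{t'}$ for which $E_{t'}$ occurs. The event $F_t$ is determined by this halted run. For each $i\ge t-1$, the projection of $v_i$ onto the span of the submitted rollouts has norm at most $\alpha$.

Fix $i\ge t$. Condition also on $J_1,\dots,J_{i-1}$, and on all $\xi_\pi$ except those of the $m$ prefixes that extend $J_1\dots J_{i-1}$ by one letter. These $m$ vectors are the rows of a Gaussian matrix $\Xi$. Each simulator call in $\mathcal H_{i-1}$ can be answered with one product by $\Xi$ or $\Xi^\top$, and $\mathcal H_i$ arises on replacing $\Xi$ by

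$$\Xi+e_{J_i}(v_i-v_{i-1})^\top .$$

Since $2\alpha=Bs$, Lemma 1(i) applies with $R=2d/\sigma^2$. The probability of $F_t$ thus changes from $\mathcal H_{i-1}$ to $\mathcal H_i$ by at most

$$2\bigl(KRe^{-B^2}\bigr)^{1/4}\le\frac1{20K^2}.$$

The last inequality holds because $B$ is large, and $K$ and $R$ are bounded by fixed polynomials in $B$.

Summing over $i=t,\dots,K$ gives $\Pr_{\mathcal H_K}(F_t)\le1/(10K)$. Hence $\Pr_{\mathcal H_K}(E_K)\le0.1$, a contradiction. ∎

This is consistent with the allocation theorem of [1], which applies once a gap separates the violating samples from the others. In $\mathcal H_K$, the samples that carry $v_i$ do not stand out from their neighbours until the solver has found $v_{i-1}$.

### F. Which specifications admit horizon-independent solvers

**Corollary 1 (Bounded width).** *For each $\varepsilon\le\varepsilon_0$, the number $Q(\phi,\varepsilon)$ is bounded over a family of specifications if and only if their widths are bounded.*

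*Proof.* Combine Theorem 1(a) with Theorem 2. ∎

Now fix a formula $\psi$ that reads the offsets $0,\dots,h$. Call a predicate *forced* if one of its leaves is a clause of $\psi$ by itself.

**Corollary 2 (Dichotomy).** *Let $\Phi_T=\mathbf G_{[1,T]}\psi$. The following hold, with implied constants that depend on $\psi$.*

*(a) If every clause of $\psi$ contains a leaf of a forced predicate, then $\sup_TQ(\Phi_T,\varepsilon)=\Theta(\varepsilon^{-2})$.*

*(b) Otherwise $\sup_TQ(\Phi_T,\varepsilon)=\exp\Theta(\varepsilon^{-2})$. Moreover, $Q(\Phi_T,\varepsilon)=\Theta(\varepsilon^{-2}\log T)$ for $(2h+1)\varepsilon^{-20}\le T\le\exp(2^{c/\varepsilon^2})$.*

*Proof.* The specification $\Phi_T$ is the conjunction of the translates of the clauses of $\psi$ by $t=1,\dots,T$.

(a) Each forced predicate forms a one-leaf clause at every sample from $h+1$ to $T$. These clauses imply all translates with $h+1\le t\le T-h$. Only boundedly many other clauses remain, so the number of implicants is bounded independently of $T$. Applying Theorem 1(a) to each implicant gives the upper bound. For the lower bound, keep the translates of a single one-leaf clause, fix all other leaves at $2$, and apply Theorem 4.

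(b) The width of $\Phi_T$ is at most that of $\psi$, so Theorem 1 gives the upper bounds. Let $S$ be a smallest clause with no forced predicate. It has at least two leaves. Keep its translates at spacing $2h+1$, and fix all other leaves at $2$. A surviving clause lies within one kept translate and has no forced predicate, so by the choice of $S$ it equals that translate. The restriction is therefore $\phi_{|S|,T'}$ with $T'=\lceil T/(2h+1)\rceil$, and Theorem 3 applies. ∎

## V. Examples

We apply the bounds to three patterns in the manipulator task of [1], treating the predicate values as arbitrary affine leaves. The statements are worst-case bounds for the patterns and do not concern that particular robot.

**Keeping a separation.** The requirement $\mathbf G_{[1,T]}\mathrm{sep}$ has width one. Subgradient steps solve it in fewer than $\varepsilon^{-2}$ iterations at every horizon. No solver has a horizon-independent guarantee that is better by more than two iterations.

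**Staying clear until the pick.** The requirement $\mathrm{clear}\ \mathbf U_I\ \mathrm{pick}$ has $|I|$ implicants and width $|I|$. With a window of fixed length, trying each implicant costs fewer than $|I|\varepsilon^{-2}$ iterations, however long the wait. If the window covers a fixed fraction of the horizon and $|I|\ge\varepsilon^{-4}$, the cost is $\Theta(\varepsilon^{-2}\log T)$.

**Moving slowly when near.** This requirement has the pattern $\mathbf G_{[1,T]}(\mathrm{far}\vee\mathrm{slow})$. In the range of Corollary 2(b) it costs $\Theta(\varepsilon^{-2}\log T)$ iterations. Up to a constant, it is then as hard as any specification with the same number of leaves.

## VI. Conclusion

For affine predicate values accessed through rollouts and adjoint passes, the clause width decides whether the number of iterations can be independent of the horizon. Horizon independence costs about $\varepsilon^{-2}$ iterations for an always operator and $\exp\Theta(\varepsilon^{-2})$ when a binary disjunction lies under it. It is impossible for an eventually operator with a growing window. In every regime where our bounds match, they are attained by a solver that uses no smoothing.

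The results have limits. The hard instances are time-varying, their dimension grows as the margin shrinks, and we have not optimized the thresholds on $T$. A solver that knows the model, or exploits structure such as time invariance, is outside the lower bounds. The upper bounds require affine leaves, and choosing the implicant in Theorem 1(b) may take exponential time. None of the results excludes the practical gains reported in [1]. We leave open the exact dependence on $T$ of the randomized complexity of $\mathbf G_{[1,T]}\mu$ below the threshold of Theorem 4.
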